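# Beyond the birthday bound for testing monotone high-dimensional distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal P_\tau$ be the product distribution on $\{-1,1\}^n$ whose bits equal $1$ with a fixed probability $\tau\in(1/2,1)$. Rubinfeld and Servedio proved that $2^{0.16n}$ draws are needed to decide whether a monotone distribution equals $\mathcal P_{4/5}$ or is at $L_1$ distance more than $2-1/n$ from it. We ask how far bounds of this kind can be raised.

For $1/2<\tau\le 2/3$ we show that the corresponding problem has sample complexity $2^{(\kappa+o(1))n}$, where $\kappa=H(\tau)-2(1-\tau)$ and $H$ is the binary entropy. This exponent is twice the one given by their birthday argument. For $\tau=4/5$ we raise the lower bound to $2^{0.291n}$ and prove an upper bound of $2^{0.322n}$. The hard distributions are monotone and nearly singular to $\mathcal P_\tau$, yet have exactly its marginals on all sets of up to $\Omega(n)$ coordinates. The upper bound rests on an entropy version of the edge-isoperimetric inequality.

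## 1 Introduction

Testing whether an unknown distribution on $N$ points equals a known one takes about $\sqrt N$ draws in general [3, 13]. On the Boolean cube this is exponential in the dimension, so one would like to know how much a structural promise can save.

Rubinfeld and Servedio [15] considered the promise that the unknown distribution $p$ is *monotone*, meaning that $p(y)\ge p(x)$ whenever $y\ge x$. They found that the saving depends sharply on the known distribution. Uniformity can be tested with $\tilde\Theta(n)$ draws. Identity to $\mathcal P_{4/5}$ needs $2^{0.16n}$ draws, even if the alternatives are at distance $2-1/n$, nearly the largest possible.

Their hard distribution is a mixture of $T$ random monotone subcubes. For general $\tau$, such a mixture stays far from $\mathcal P_\tau$ until $T$ is about $2^{\kappa n}$, where
$$\kappa=\kappa(\tau)=H(\tau)-2(1-\tau).$$
Until two draws come from the same subcube, the sample looks like one from $\mathcal P_\tau$. This gives a lower bound of about $\sqrt T$. We show that a different hard distribution can hide for much longer, and we find the limit for all monotone distributions when $\tau\le2/3$.

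**Our results.** Fix $\tau\in(1/2,1)$, and let $\eta=\eta(n)$ tend to $0$ with $\eta\ge2^{-o(n)}$, for example $\eta=1/n$. The *identity problem* is to decide, with probability at least $4/5$, whether a monotone $p$ equals $\mathcal P_\tau$ or has $\|p-\mathcal P_\tau\|_1\ge2-\eta$.

Our main result is that **for $1/2<\tau\le2/3$ the identity problem has sample complexity $2^{(\kappa+o(1))n}$** (Theorem 12). The upper bound holds for every $\tau\in(1/2,1)$ (Theorem 4). It concerns draws only, and we make no claim about running time.

For $\tau\ge3/4$ we prove a lower bound with exponent $\min\{\kappa,H(\alpha)/2\}$, where $\alpha<1/2$ solves $\alpha(1-\alpha)=(1-\tau)(2\tau-1)$ (Theorem 14). The table compares exponents, truncated to four places.

| $\tau$ | Argument of [15] | New lower bound | New upper bound | Upper bound with no promise |
|---|---|---|---|---|
| $2/3$ | 0.1258 | **0.2516** | **0.2516** | 0.4591 |
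| $4/5$ | 0.1609 | **0.2913** | **0.3219** | 0.3609 |

We do not determine the exponent for $\tau>2/3$. Some restriction on $\tau$ is necessary in the main result. The tester of [3], applied to the typical set of $\mathcal P_\tau$, has exponent $H(\tau)/2$, which is below $\kappa$ for $\tau\ge0.85$.

We also show that testing independence of a monotone distribution needs $2^{0.3n}$ draws at distance $2-o(1)$ (Corollary 16). The bound in [15] is $2^{0.16n}$ at distance $1/(8n)$. Finally, if $\eta\le n^{-3}$ and the tester must accept all monotone distributions within distance $\eta$ of $\mathcal P_\tau$, then the exponent is exactly $\kappa$ for every $\tau\in(1/2,1)$ (Theorem 17).

**Our techniques.** A random mixture of subcubes leaves a trace in its low-degree moments. We remove that trace exactly, by subtracting from each subcube a signed measure with the same low-degree moments. The corrections need not have small mass. They are spread thinly enough, however, that their average is exponentially small at every point. A small multiple of $\mathcal P_\tau$, which is strictly monotone, absorbs this average. Only high-degree components remain, and a second moment calculation shows that these are hard to detect.

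For the upper bound we regard $p$ as random. Monotonicity forces the values of $p$ at adjacent points to share information. An isoperimetric inequality then shows that rounded values of $p$ at about $2^{\kappa n}$ points point to a set on which $p$ and $\mathcal P_\tau$ differ. The minimax theorem turns this into a tester.

**Other related results.** Uniformity testing of monotone distributions was sharpened in [1] and studied with conditional samples in [5]. The subcube method of [15] was applied to tolerant uniformity testing in [16] and to unate distributions in [11]. We know of no earlier improvement of the exponent $0.16$ at distance $2-o(1)$. Small constant distances behave differently. There Paninski's perturbation [13] of $\mathcal P_\tau$ remains monotone, and it gives the exponent $H(\tau)/2$.

We use several existing ideas. These are the second moment method for mixtures [9, 13], small-error polynomials for the OR function [4, 10], and Poissonized moment matching [14, 17]. Integrating entropy against a sampling rate is familiar from area theorems in coding theory [2]. The eigenvalue threshold in Lemma 15 is of the kind used in the linear programming bounds for codes [12].

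**Outline of paper.** Section 2 collects notation and standard facts. Section 3 proves the upper bound. Section 4 develops the lower bound technique and applies it to identity and independence testing. Section 5 treats tolerant testers.

## 2 Preliminaries

We identify a point of the cube with its set of $-1$ coordinates. Thus $p$ is monotone if $p(y)\ge p(x)$ whenever $y\subseteq x$, and a monotone subcube has the form $\{x:x\subseteq W\}$. Put
$$\beta=1-\tau,\qquad r=\beta/\tau<1,\qquad P(x)=\mathcal P_\tau(x)=\tau^nr^{|x|}.$$
The binary entropy is $H$ in bits and $h$ in nats. The entropy $\mathrm{Ent}$ and mutual information $I$ of random variables are in nats. Throughout, $\tau$ is fixed and $n$ is sufficiently large.

**Fact 1 (Bernstein).** *Let $X_i$ be independent and centered, with $|X_i|\le b$ and total variance at most $v$. Then $|\sum X_i|\le\sqrt{2vn}+bn$ except with probability $2e^{-n}$.*

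This allows a union bound over $2^n\mathrm{poly}(n)$ events.

*Slice $j$* is the set $\{x:|x|=j\}$. We write $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_{(j)}$ for the inner product and $L_2$ norm under its uniform distribution. Its Laplacian is $\Lambda f(x)=\sum_y(f(x)-f(y))$, summed over the $y$ in the slice with $|y\setminus x|=1$.

**Fact 2 (see [6, 7]).** *For $j\le n/2$, the functions on slice $j$ form an orthogonal sum $V_0\oplus\dots\oplus V_j$ of inequivalent, absolutely irreducible representations of the symmetric group. Here $\dim V_d=\binom nd-\binom n{d-1}$, and $\Lambda$ acts on $V_d$ as $d(n+1-d)$. The polynomials of degree at most $D$ form $V_0\oplus\dots\oplus V_D$.*

For a uniform permutation $\sigma$ of the coordinates, Schur orthogonality gives
$$\mathbf E\langle u\circ\sigma,f\rangle_j^2=\sum_d\|u_d\|_{(j)}^2\|f_d\|_{(j)}^2/\dim V_d,$$
where $u_d,f_d$ are the components in $V_d$. Suppose that $j=\beta n+o(n)$ and $0<a<\beta$, and that $u$ is orthogonal to all polynomials of degree at most $an$. Then
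$$\mathbf E\langle u\circ\sigma,f\rangle_j^2\le2^{-H(a)n+o(n)}\|u\|_{(j)}^2\|f\|_{(j)}^2.\tag{1}$$

**Fact 3 ([4]; see also [10]).** *For every $\delta>0$ there is $c>0$ such that, for large $n$, some real polynomial $Q$ of degree at most $\delta n$ has $Q(0)=1$ and $|Q(t)|\le2^{-cn}$ for $t=1,\dots,n$.*

## 3 An identity testing algorithm

**Theorem 4.** *For every $\tau\in(1/2,1)$ and $\gamma>0$ there are a constant $\eta_0>0$ and a tester making at most $2^{(\kappa+3\gamma)n}$ draws with the following properties, for large $n$.*

*(i) If $\|p-P\|_1\le n^{-3}$, it accepts with probability at least $4/5$.*

*(ii) If $p$ is monotone and $\|p-P\|_1\ge2-\eta_0$, it rejects with probability at least $4/5$.*

The proof uses an inequality for an arbitrary family $F=(F_x)$ of finitely valued random variables indexed by the cube. Let $S_q$ contain each point independently with probability $1-e^{-q}$, independently of $F$. Write $F_S=(F_x)_{x\in S}$ and
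$$A=\sum_x\mathrm{Ent}(F_x),\qquad J=\sum_{\text{edges }\{x,y\}}I(F_x;F_y),$$
$$\Phi(q)=\mathrm{Ent}(F_{S_q}\mid S_q),\qquad G(q)=\sum_xI(F_x;F_{S_q}\mid S_q).$$

**Theorem 5.** $\displaystyle\int_0^\infty\frac{(1-e^{-q})A-\Phi(q)}{q^2}\,dq\ \ge\ (2\ln2)J.$

If $F_x$ is one common random bit on a set $U$ and is constant elsewhere, this is Harper's inequality [8]: $U$ spans at most $\frac12|U|\log_2|U|$ edges. We need the following consequence.

**Corollary 6.** *For $0\le s\le1$ we have $2J\le(sn+3)A+nG(2^{-sn})$.*

**Proof.** We have $\Phi'(q)=\sum_x\mathrm{Ent}(F_x\mid F_{S_q},S_q)=A-G(q)$, and $G$ is nondecreasing. So the numerator in Theorem 5 is at most $qA-\Phi(q)\le qG(q)$. It is also at most $A$. Moreover $G(q)\le A\Pr[S_q\ne\emptyset]\le A\min\{1,2^nq\}$.

Split the integral at $2^{-n}$, $2^{-sn}$ and $1$. The four parts are at most $A$, $(n\ln2)G(2^{-sn})$, $(sn\ln2)A$ and $A$. Dividing by $\ln2$ gives the result. ∎

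**Proof of Theorem 5.** We use induction on $n$. Both sides vanish for $n=0$.

Let $X$ and $Y$ be the restrictions of $F$ to two opposite facets, both indexed by the $(n-1)$-cube. Let $S,S'$ be independent copies of $S_q$ in that cube. The numerator for $F$ is the sum of the numerators for $X$ and $Y$ and the term $I(X_S;Y_{S'}\mid S,S')$. It therefore suffices to prove
$$\int_0^\infty I(X_S;Y_{S'}\mid S,S')\frac{dq}{q^2}\ge(2\ln2)\sum_yI(X_y;Y_y).\tag{2}$$

For any random variables $U,V,U',V'$, the chain rule gives
$$I(UU';VV')\ge I(U;V)+I(U';V'\mid U),\qquad I(U;V')+I(U';V'\mid U)\ge I(U';V').$$
Hence $I(U;V')\ge I(U;V)+I(U';V')-I(UU';VV')$.

Apply this to $X_S,Y_S,X_{S'},Y_{S'}$, and put $c(q)=I(X_S;Y_S\mid S)$. Since $S\cup S'$ is distributed as $S_{2q}$, the mutual information on the left of (2) is at least $2c(q)-c(2q)$. The function $c$ is bounded and smooth, with $c(0)=0$ and $c'(0)=\sum_yI(X_y;Y_y)$. As $\epsilon\to0$,
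$$\int_\epsilon^\infty\frac{2c(q)-c(2q)}{q^2}\,dq=2\int_\epsilon^{2\epsilon}\frac{c(q)}{q^2}\,dq\longrightarrow(2\ln2)c'(0).$$
This proves (2). ∎

We now apply Corollary 6 to the level sets of a random monotone distribution $p$. We may assume $\gamma<2\beta$. Put $s=2\beta-\gamma$, $j_*=\lceil\beta n-n^{2/3}\rceil$, and
$$M=\{x:j_*\le|x|\le\beta n+n^{2/3}\},\qquad v(x,k)=r^{-k}P(x),\qquad E_{x,k}=\mathbf 1[p(x)\ge v(x,k)].$$
Since $P(x)\ge\beta^n$, there is $C=C(\tau)$ such that $E_{x,k}=0$ for $k>Cn$.

Draw $S=S_{2^{-sn}}$ independently of $p$. Let $Z$ consist of $S$ and all the $E_{x,k}$ with $x\in S\cap M$ and integer $k\ge1$. Write $p_Z=\mathbf E[p\mid Z]$.

**Lemma 7.** *There is $\eta_0=\eta_0(\tau,\gamma)>0$ such that the following holds. If $p$ takes finitely many values, each monotone and at distance at least $2-\eta_0$ from $P$, then $\mathbf E\|p_Z-P\|_1\ge n^{-2}$.*

**Proof.** Let $K$ be a large integer constant and take $\eta_0=r^{2K}/2$. Implied constants in this proof depend only on $\tau$. Suppose the conclusion fails. By convexity, $\bar p=\mathbf Ep$ then also satisfies $\|\bar p-P\|_1<n^{-2}$.

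Let $\pi(x,k)=\mathbf EE_{x,k}$ and $\pi_Z(x,k)=\mathbf E[E_{x,k}\mid Z]$. Summing a geometric series gives
$$\sum_kv(x,k)E_{x,k}\le p(x)/(1-r).\tag{3}$$
So some $k_0\in[K,2K]$ has $\sum_xv(x,k_0)\pi(x,k_0)=O(1/K)$. For a function $f(x,k)$ write
$$\Sigma(f)=\sum_{x\in M}\sum_{k\ge k_0}v(x,k)f(x,k),\qquad\text{and put}\qquad B=\ln(1/r)\,\Sigma(k\pi).$$
By (3), $\Sigma(\pi)=O(1)$.

The points with $E_{x,k_0}=0$ have $p$-mass at most $r^{-2K}\sum_x\min\{p(x),P(x)\}\le1/4$. At every other point, $\sum_{k\ge k_0}v(x,k)E_{x,k}\ge rp(x)$. Since $\bar p(M)\ge3/4$, we get $\Sigma(\pi)\ge r/2$. Hence $B=\Omega(K)$.

For each integer $l$ define a family $F^l$. Set $F^l_x=E_{x,|x|-l}$ if $x\in M$ and $|x|-l\ge k_0$, and $F^l_x=0$ otherwise. Give $F^l$ the weight $\tau^nr^l$, which equals $v(x,|x|-l)$ for every $x$. Let $A,J,G$ now denote the weighted sums over $l$ of the quantities in Corollary 6. They satisfy the same inequality. We estimate each in terms of $B$.

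*The entropy $A$.* For every $z>0$ we have $h(\pi)\le\pi\ln(1/\pi)+\pi\le\pi\ln(1/z)+z$. Taking $z=r^k/k^2$ gives
$$A=\Sigma(h(\pi))\le B+2\Sigma(\pi\ln k)+2\le\bigl(1+O(\tfrac{\ln K}K)\bigr)B.$$

*The information $G$.* Each $(S,F^l_S)$ is a function of $Z$, so $A-G\ge\mathbf E\,\Sigma(h(\pi_Z))$. If $p_Z(x)\le2P(x)$, Markov's inequality gives $\pi_Z(x,k)\le2r^k$, and so
$$h(\pi_Z)\ge\pi_Z\,(k\ln(1/r)-\ln2).$$
The remaining points have $p_Z$-mass at most $2\|p_Z-P\|_1$. By (3), they contribute $O(n\cdot n^{-2})$ to $\mathbf E\,\Sigma(k\pi_Z)=\Sigma(k\pi)$. Thus $A-G\ge B-O(1)$, and $G=O(\frac{\ln K}K)B$.

*The edge sum $J$.* Let $x\in M$ with $|x|>j_*$, let $k>k_0$, and let $y$ be $x$ with one element removed. The indicators $E_{x,k}$ and $E_{y,k-1}$ are adjacent in one family $F^l$. Monotonicity gives $E_{x,k}\le E_{y,k-1}$. Write their mutual information as an average of relative entropies, and keep only the term for $E_{x,k}=1$. This gives
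$$I(E_{x,k};E_{y,k-1})\ge\pi(x,k)\ln\frac1{\pi(y,k-1)}.$$
If $\bar p(y)\le2P(y)$, the right side is at least $\pi(x,k)((k-1)\ln(1/r)-\ln2)$, which is nonnegative for large $K$.

The exceptional $y$ have $\bar p$-mass $O(n^{-2})$. Each has at most $n$ neighbors, and $\pi(x,k)\le\pi(y,k-1)$. By (3) and $k\le Cn$, discarding their edges loses $O(1)$ in total.

The omitted terms with $k=k_0$ contribute $O(1)$ to $B$, by the choice of $k_0$. So do those with $|x|=j_*$, because that slice has $\bar p$-mass $O(n^{-2})$. Each remaining $x$ has at least $j_*$ choices of $y$. Hence $J\ge j_*(B-O(1))$.

Substituting these estimates in Corollary 6 and dividing by $nB$ gives $2\beta\le s+O(\frac{\ln K}K)+o(1)$. For large $K$ this contradicts $s=2\beta-\gamma$. ∎

**Proof of Theorem 4.** Call a distribution *near* if it is as in (i), and *far* if it is as in (ii). Put $N=\lceil2^{(\kappa+2\gamma)n}\rceil$.

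First fix a finitely supported prior on far distributions. We have $\mathbf E|S\cap M|\le2^{-sn}|M|=2^{(\kappa+\gamma+o(1))n}$. By Lemma 7 and Markov's inequality, we can fix $S$ so that $|S\cap M|\le N$ and $\mathbf E\|p_Z-P\|_1\ge n^{-2}/2$.

Now $Z$ has at most $(Cn+1)^N$ values $z$. Put $U_z=\{x:p_z(x)>P(x)\}$. Then $\mathbf E[p(U_Z)-P(U_Z)]\ge n^{-2}/4$. So $p(U_Z)-P(U_Z)\ge n^{-2}/8$ with probability at least $n^{-2}/8$.

Take $n^5N$ draws, and reject if some $U_z$ has empirical frequency above $P(U_z)+n^{-2}/16$. By Hoeffding's inequality, a near distribution is rejected with probability at most $(Cn+1)^Ne^{-\Omega(nN)}\le2^{-n}$. A distribution drawn from the prior is rejected with probability at least $n^{-2}/10$.

The randomized tests on $n^5N$ draws that reject every near distribution with probability at most $2^{-n}$ form a compact convex set. By the minimax theorem, for each finite set of far distributions, one such test rejects every member with probability at least $n^{-2}/10$. By compactness, one test does so for all far distributions. Run it $n^3$ times and reject if any run rejects. This uses $n^8N\le2^{(\kappa+3\gamma)n}$ draws. ∎

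## 4 Lower bounds

Section 4.1 reduces the construction of hard distributions to a question about univariate polynomials. Sections 4.2 and 4.3 answer that question in two ranges of $\tau$.

### 4.1 The lower bound technique

Let $L$ be an integer with $n^{2/3}\le L=o(n)$. Put
$$j_0=\lfloor\beta n\rfloor,\qquad j_-=j_0-3L,\qquad j_+=j_0+2L,\qquad w=2j_+.$$
The *window* consists of the slices $j_-\le j\le j_+$. For these slices define
$$\theta_j=\frac{\binom wj}{\binom nj},\qquad R_j(t)=\frac{\binom w{j-t}\binom{n-w}t}{\binom wj}\quad(0\le t\le\min\{j,n-w\}).$$
Suppose that $|x|=j$ and $|W|=w$, with one of the two sets fixed and the other uniform. Then $|x\setminus W|=t$ with probability $\theta_jR_j(t)$. In particular,
$$\phi_W(x)=\mathbf 1[x\subseteq W]/\theta_{|x|}$$
has mean $1$ in either variable.

Call $a\in(0,\beta)$ *admissible* if, for every such $L$ and every $j$ in the window, there are real weights $\lambda_j(t)$, $1\le t\le\min\{j,n-w\}$, such that
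$$\sum_{t\ge1}\lambda_j(t)F(t)=F(0)\quad\text{for all polynomials }F\text{ of degree at most }an,\tag{4}$$
$$|\lambda_j(t)|\le2^{o(n)}\min\Bigl\{R_j(t),\sqrt{R_j(t)}\Bigr\}\quad\text{uniformly in }j,t.\tag{5}$$

**Theorem 8.** *Let $a$ be admissible, let $\gamma>0$, and let $2^{-o(n)}\le\eta<1$. There is a random monotone distribution $p$ with the following properties.*

*(i) Always $\|p-P\|_1\ge2-\eta$.*

*(ii) Always $p$ and $P$ have the same marginal on every set of at most $(a-\gamma)n$ coordinates.*

*(iii) If $m\le2^{(\min\{\kappa,H(a)/2\}-\gamma)n}$, then $\|\mathbf E[p^{\otimes m}]-P^{\otimes m}\|_1=o(1)$.*

**Proof.** Choose $L$ as above with $L^2/n=\omega(\log(1/\eta))$. Choose a positive $a'\in(a-\gamma,a)$ with $H(a')\ge H(a)-\gamma$. Put
$$N=2^{H(a')n},\qquad T=\lceil1/\theta_{j_0-2L}\rceil=2^{(\kappa+o(1))n}.$$
Throughout the window,
$$r\le\frac{\theta_j}{\theta_{j-1}}=\frac{w-j+1}{n-j+1}\le r+o(1).\tag{6}$$
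Consequently $T\theta_j=2^{\pm o(n)}$ in the window, and
$$T\theta_{j_-}\ge2^{\Omega(L)},\qquad T\theta_j\le2^{-\Omega(L)}\quad\text{for }j\ge j_0-L.\tag{7}$$

*Correcting one subcube.* Take $Q$ from Fact 3 with $\delta=a-a'$. Define $\psi_j(0)=0$ and
$$\psi_j(t)=\frac{\lambda_j(t)Q(t)}{\theta_jR_j(t)}\quad(t\ge1),\qquad u_W(x)=\phi_W(x)-\psi_{|x|}(|x\setminus W|).$$
By (5), there is a constant $c>0$ with
$$\max_t|\psi_j(t)|\le\frac{2^{-cn}}{\theta_j},\qquad\sum_t\theta_jR_j(t)\psi_j(t)^2\le\frac{2^{-cn}}{\theta_j}.\tag{8}$$
Hence $\|u_W\|_{(j)}^2\le2/\theta_j=2^{o(n)}T$.

Apply (4) to $QF$, where $\deg F\le a'n$. This shows that $u_W$ is orthogonal to $F(|x\setminus W|)$ on each slice of the window. Averaging a degree-$d$ monomial in $x$ over the permutations that preserve $W$ gives a polynomial of degree at most $d$ in $|x\setminus W|$. So on each such slice, $u_W$ is orthogonal to every polynomial in $x$ of degree at most $a'n$. In particular it has mean zero, both in $x$ and in $W$.

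*The mixture.* Draw $W_1,\dots,W_T$ independently and uniformly among sets of size $w$. Put $b_j=r^{(j_+-j)/2}$. Set $g=1$ outside the window, and on slice $j$ of the window set
$$g=1+\frac{1-b_j}T\sum_iu_{W_i}=b_j+(1-b_j)(f-z),$$
where
$$f(x)=\frac1T\sum_i\phi_{W_i}(x),\qquad z(x)=\frac1T\sum_i\bigl(\psi_j(|x\setminus W_i|)-1\bigr).$$

**Claim 9.** *With probability $1-o(1)$, all of the following hold.*

*(a) $|z|\le2^{-cn/3}$ throughout the window.*

*(b) $f\le2^{o(n)}$ throughout the window, and $f\le1+o(1)$ on slice $j_-$.*

*(c) For every $W$ of size $w$ and every $j$ in the window, $\bigl|\frac1T\sum_i\langle u_W,u_{W_i}\rangle_j\bigr|\le2^{o(n)}\bigl(1+\sqrt{T/N}\bigr)$.*

**Proof.** We use Fact 1 and a union bound. For $z$, (8) bounds both the individual terms and the total variance by $2^{-cn+o(n)}$. For $f-1$, both are at most $1/(T\theta_j)$, and (7) handles slice $j_-$. In (c), the terms are centered and at most $\|u_W\|_{(j)}^2/T=2^{o(n)}$ in absolute value. By (1), their total variance is at most $2^{o(n)}T/N$. ∎

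Condition on the event in Claim 9, and let $p=Pg$.

**Claim 10.** *The function $p$ is a monotone distribution satisfying (ii). Moreover, some set $U$ has $P(U)\le2^{-\Omega(L)}$ and $p(U)\ge1-2^{-\Omega(L^2/n)}$.*

**Proof.** Since $b_j\ge2^{-o(n)}$, part (a) gives $g\ge0$. On every slice, $P$ is constant and $g-1$ is orthogonal to polynomials of degree at most $a'n$. So $p$ is a distribution, gives each slice the same mass as $P$ does, and satisfies (ii).

For monotonicity, let $y\subset x$ with $|x|=j=|y|+1$. We need $g(y)\ge rg(x)$.

Suppose both points are in the window. Every $W_i$ that contains $x$ contains $y$, so (6) gives $f(y)\ge rf(x)$. Also $1-b_{j-1}\ge1-b_j$. Therefore
$$g(y)-rg(x)\ge(\sqrt r-r)b_j-2\cdot2^{-cn/3}>0.$$
If $j=j_-$, then $g(y)=1$ and $g(x)\le1+o(1)$. In every other case $g(x)=g(y)=1$, because $b_{j_+}=1$.

Let $U$ consist of the $x$ with $\bigl||x|-j_0\bigr|\le L$ that are contained in some $W_i$. By (7), $P(U)\le2^{-\Omega(L)}$. At the other points of these slices $f=0$, so $g\le2^{-\Omega(L)}$. All remaining slices together have mass $2^{-\Omega(L^2/n)}$, by Hoeffding's inequality. ∎

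By the choice of $L$, Claim 10 gives (i). Part (iii) follows from the next claim and the Cauchy–Schwarz inequality.

**Claim 11.** *For $m$ as in (iii), the $\chi^2$-divergence of $\mathbf E[p^{\otimes m}]$ from $P^{\otimes m}$ is $o(1)$.*

**Proof.** Let $g'$ be an independent copy of the conditioned $g$. Then
$$1+\chi^2=\mathbf E_{g,g'}\bigl(\mathbf E_P[gg']\bigr)^m\le\mathbf E_{g,g'}\exp\bigl(m\,\mathbf E_P[(g-1)(g'-1)]\bigr).$$
Fix $g'$. At the cost of a factor $1+o(1)$, remove the conditioning on $g$, so that the $W_i$ are independent. The exponent equals $\frac mT\sum_i\xi(W_i)$, where
$$\xi(W)=\sum_{j=j_-}^{j_+}P(\text{slice }j)\,(1-b_j)\,\langle u_W,g'-1\rangle_j.$$
We have $\mathbf E\xi=0$. Parts (a) and (b) of Claim 9 give $|g'-1|\le2^{o(n)}$. So (1) and convexity give $\mathbf E\xi^2\le2^{o(n)}T/N$.

Our choice of $m$ ensures that $m\le2^{-\gamma n+o(n)}T$ and $m^2\le2^{-\gamma n}N$. Part (c), applied to $g'$, now yields
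$$\frac mT|\xi(W)|\le2^{o(n)}\Bigl(\frac mT+\frac m{\sqrt{TN}}\Bigr)\le1\quad\text{for every }W.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbf E\exp\Bigl(\frac mT\sum_i\xi(W_i)\Bigr)\le\exp\Bigl(\frac{m^2}T\mathbf E\xi^2\Bigr)\le\exp\Bigl(2^{o(n)}\frac{m^2}N\Bigr)=1+o(1),$$
uniformly in $g'$. This proves the claim, and with it Theorem 8. ∎

### 4.2 A tight lower bound for $\tau\le2/3$

**Theorem 12.** *Let $1/2<\tau\le2/3$ and $2^{-o(n)}\le\eta=o(1)$. Deciding whether a monotone distribution equals $\mathcal P_\tau$ or is at distance at least $2-\eta$ from it has sample complexity $2^{(\kappa(\tau)+o(1))n}$.*

The weights come from finite differences with step two.

**Lemma 13.** *Let $\tau\in(1/2,1)$ and $\mu=\min\{\beta,1-2\beta\}$. Every $a\in(0,\mu/3)$ is admissible.*

**Proof.** Let $D=\lfloor\mu n/3\rfloor$. Put $\lambda_j(2i)=(-1)^{i+1}\binom Di$ for $1\le i\le D$, and let the other weights be zero. The $D$-th finite difference annihilates polynomials of degree below $D$, so (4) holds.

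For (5) it suffices to show that $\binom Di^2\le2^{o(n)}R_j(2i)$, since $\binom Di\ge1$. Put $y=2i/n\le2\mu/3$. By Stirling's formula, $\frac1n\ln\bigl(R_j(2i)/\binom Di^2\bigr)$ equals, up to a uniform $o(1)$,
$$(1-2\beta)\,h\Bigl(\frac y{1-2\beta}\Bigr)-\frac{2\mu}3\,h\Bigl(\frac{3y}{2\mu}\Bigr)-2\beta\Bigl(\ln2-h\Bigl(\frac12-\frac y{2\beta}\Bigr)\Bigr).$$
This can be written as
$$\int_{2\mu/3}^{1-2\beta}-\ln\Bigl(1-\frac yv\Bigr)dv\ -\sum_{k=2,4,\dots}\frac{2y^k\beta^{1-k}}{k(k-1)}.$$
Replacing the upper limit of the integral by $\mu$, and $\beta$ in the sum by $\mu$, can only decrease the expression. With $s=y/\mu\le2/3$, the result is $\mu$ times
$$s\ln\frac32+\sum_{k\ge2}\frac{(3/2)^{k-1}-1-2\cdot\mathbf 1[k\text{ even}]}{k(k-1)}\,s^k.$$
All coefficients with $k\ge3$ are positive, so this is at least $s(0.4-0.75s+0.2s^2+0.2s^4)$. The factor in parentheses decreases on $[0,2/3]$ and exceeds $0.02$ at $2/3$. ∎

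**Proof of Theorem 12.** The upper bound is Theorem 4. For the lower bound, note that $\mu=2\tau-1\le1/3$. By Theorem 8 and Lemma 13, it suffices to show that $H(\mu/3)\ge2\kappa$. The difference is
$$d(\mu)=H(\mu/3)-2H\bigl(\tfrac{1-\mu}2\bigr)+2-2\mu.$$
Direct evaluation gives $d(0)=d(1/3)=d'(1/3)=0$. Also
$$(\ln2)\,d''(\mu)=\frac2{1-\mu^2}-\frac1{\mu(3-\mu)}.$$
Thus $d$ is concave on $[0,3-2\sqrt2]$ and convex on $[3-2\sqrt2,1/3]$. On the second interval it lies above its tangent at $1/3$, so it is nonnegative there. On the first it is then nonnegative by concavity. ∎

For $2/3<\tau<3/4$, Lemma 13 still gives a lower bound, with exponent $\min\{\kappa,H(\beta/3)/2\}$.

### 4.3 Lower bounds for larger bias and for independence

**Theorem 14.** *Let $3/4\le\tau<1$ and $2^{-o(n)}\le\eta<1$, and let $\alpha<1/2$ solve $\alpha(1-\alpha)=\beta(1-2\beta)$. Deciding whether a monotone distribution equals $\mathcal P_\tau$ or is at distance at least $2-\eta$ from it requires $2^{(\min\{\kappa,H(\alpha)/2\}-o(1))n}$ draws. For $\tau=4/5$ and large $n$, this exceeds $2^{0.291n}$.*

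At $\tau=4/5$ we have $\alpha=(5-\sqrt{13})/10$ and $H(\alpha)/2=0.2913\ldots$, while $\kappa=\log_2(5/4)=0.3219\ldots$. The theorem follows from Theorem 8 and the next lemma.

**Lemma 15.** *If $\tau\ge3/4$, every $a\in(0,\alpha)$ is admissible.*

**Proof.** Note that $\alpha<\beta$. Fix $W$ and work on slice $j$. The function $(\Lambda-j(n-w))\phi_W$ equals $-(w-j+1)/\theta_j$ where $|x\setminus W|=1$, and vanishes elsewhere. Since $R_j(1)=j(n-w)/(w-j+1)$, its squared norm is at most $n^3/\theta_j$.

For $d\le an$, the definition of $\alpha$ gives $j(n-w)-d(n+1-d)=\Omega(n^2)$. Let $\omega$ be the projection of $\phi_W$ onto the polynomials of degree at most $an$. By Fact 2,
$$\theta_j\|\omega\|_{(j)}^2=O(1/n).$$
By symmetry $\omega$ is a function of $t=|x\setminus W|$, and $\omega(0)=\langle\omega,\phi_W\rangle_j=\|\omega\|_{(j)}^2$.

If $\deg F\le an$, then $F(|x\setminus W|)$ has the same inner product with $\omega$ as with $\phi_W$. That is, $\sum_{t\ge0}\theta_jR_j(t)\omega(t)F(t)=F(0)$. So (4) holds with
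$$\lambda_j(t)=\frac{\theta_jR_j(t)\,\omega(t)}{1-\theta_j\omega(0)}.$$
Since $\theta_jR_j(t)\omega(t)^2\le\|\omega\|_{(j)}^2$, we have $|\lambda_j(t)|\le\sqrt{R_j(t)}$.

It remains to show that $R_j(t)\ge2^{-o(n)}$. Because $\beta\le1/4$, we have $n-w\ge w-o(n)$, and $t$ ranges over $0,\dots,j$. The sequence $R_j$ is log-concave, with $R_j(0)=1$ and $R_j(j)=\binom{n-w}j/\binom wj\ge2^{-o(n)}$. This gives (5). ∎

**Corollary 16.** *There is a sequence $\epsilon_n\to0$ such that, for large $n$, more than $2^{0.3n}$ draws are needed to decide whether a monotone distribution is a product distribution or is at distance at least $2-\epsilon_n$ from every product distribution.*

**Proof.** Take $\tau=3/4$, where $\kappa>H(\alpha)/2>0.3004$. Apply Theorem 8 with $a$ close to $\alpha$ and $\gamma$ small. We show that the resulting $p$ is far from every product distribution $P'$. Write the parameters of $P'$ as $\tau+\delta_i$.

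Suppose that $\|\delta\|_2^2\ge\sqrt n$. By (ii), the bits of $p$ are pairwise independent with parameter $\tau$. So the statistic $\sum_i\delta_i\mathbf 1[i\notin x]$ has variance at most $\|\delta\|_2^2/4$ under both $p$ and $P'$. Its two means differ by $\|\delta\|_2^2$. Chebyshev's inequality gives $\|p-P'\|_1\ge2-O(n^{-1/2})$.

Otherwise,
$$\sum_xP'(x)^2/P(x)=\prod_i\bigl(1+\delta_i^2/(\beta\tau)\bigr)\le e^{O(\sqrt n)}.$$
For the set $U$ of Claim 10, Cauchy–Schwarz gives $P'(U)^2\le P(U)e^{O(\sqrt n)}=o(1)$. Since $p(U)=1-o(1)$, the distance is again $2-o(1)$. ∎

## 5 The tolerant model

A very small amount of tolerance makes Theorem 4 tight for every bias.

**Theorem 17.** *Let $\tau\in(1/2,1)$ and $2^{-o(n)}\le\eta\le n^{-3}$. Deciding whether a monotone distribution is within distance $\eta$ of $\mathcal P_\tau$ or at distance at least $2-\eta$ from it has sample complexity $2^{(\kappa(\tau)+o(1))n}$.*

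**Proof.** The upper bound is Theorem 4. For the lower bound, fix $\gamma\in(0,\kappa)$ and let $m=\lfloor2^{(\kappa-\gamma)n}\rfloor$. Keep $L,T,\theta_j,b_j$ from the proof of Theorem 8, and put
$$T'=\lceil2^L/\theta_{j_+}\rceil,\qquad B=T'/T=2^{o(n)},\qquad\zeta=r^{L/2},\qquad k=\lceil2/\gamma\rceil.$$
By (6), $\zeta B>1$.

*Two laws for the weights.* Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $y_i=B(i+1)/(k+1)$. The signed measure
$$\delta_1-\delta_{\zeta B}+\sum_i\bigl(\ell_i(\zeta B)-\ell_i(1)\bigr)\delta_{y_i}$$
annihilates polynomials of degree at most $k$. The coefficients in the sum are $O_k(\zeta)$. Normalize its positive and negative parts to probability measures $\nu_0$ and $\nu_1$.

In case $e\in\{0,1\}$, let $Y$ take each value $y\ge1$ with probability $\nu_e(y)/y$, and let it be $0$ otherwise. In both cases $0\le Y\le B$ and $\mathbf EY=1$, and the first $k+1$ moments agree.

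Draw independent copies $Y_1,\dots,Y_{T'}$ and set $v_i=Y_i/\sum_lY_l$. Now $T'$ is exponential, while $B$ and $1/\zeta$ are subexponential. So Chebyshev's inequality gives the following with probability $1-o(1)$.

- In both cases, $\sum_iY_i=(1\pm\zeta)T'$ and $\max_iv_i\le2/T$.
- In case $0$, $v$ is within $O(\zeta)$ of uniform in $L_1$.
- In case $1$, at most $2T/\zeta$ indices carry $1-O(\zeta)$ of the mass of $v$.

*The distributions.* Independently draw uniform sets $W_1,\dots,W_{T'}$ of size $w$. Let $p_v=P$ outside the window, and on slice $j$ of the window let
$$p_v=P\cdot\bigl(b_j+(1-b_j)f_v\bigr),\qquad f_v=\sum_iv_i\phi_{W_i}.$$
Given the $W_i$, the map $v\mapsto p_v$ is a Markov kernel. The following statements hold with probability $1-o(1)$.

By Fact 1 and (7), $f_v\le1+o(1)$ on slice $j_-$. So $p_v$ is monotone, as in Claim 10.

For uniform weights, Fact 1 and $T'\theta_j\ge2^L$ give $f_v=1\pm2^{-\Omega(L)}$ throughout the window. Markov kernels contract $L_1$, so $\|p_v-P\|_1\le2^{-\Omega(L)}\le\eta$ in case $0$.

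In case $1$, form $U$ as in Claim 10 using only the heavy indices. By (6), $P(U)\le(2T/\zeta)\theta_{j_0-L}=2^{-\Omega(L)}$, while $p_v(U)\ge1-2^{-\Omega(L^2/n)}$. Hence $\|p_v-P\|_1\ge2-\eta$.

*Indistinguishability.* Give index $i$ a Poisson count with mean $2mY_i/T'$. This mean is at most $\rho=2m/T\le2^{-\gamma n/2}$. Expand the Poisson probabilities as power series in the mean. The terms of degree at most $k+1$ have the same expectation in both cases. So the two laws of one count differ in $L_1$ by at most
$$\sum_{d\ge k+2}(2\rho)^d/d!\le(2\rho)^{k+2}.$$
The laws of all $T'$ counts therefore differ by at most $T'(2\rho)^{k+2}=o(1)$.

With probability $1-o(1)$ the counts total at least $m$. Listing the indices with multiplicity in random order then gives $m$ independent draws from $v$. The kernel, whose law is the same in both cases, turns these into $m$ draws from $p_v$. Hence $m$ draws cannot separate the two cases. ∎

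## References

[1] M. Adamaszek, A. Czumaj, and C. Sohler. Testing monotone continuous distributions on high-dimensional real cubes. In *SODA*, 2010.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory*, 50, 2004.

[3] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White. Testing random variables for independence and identity. In *FOCS*, 2001.

[4] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[5] D. Chakrabarty, X. Chen, S. Ristic, C. Seshadhri, and E. Waingarten. Monotonicity testing of high-dimensional distributions with subcube conditioning. In *STOC*, 2025. arXiv:2502.16355.

[6] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[7] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 23, 2016.

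[8] L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 12, 1964.

[9] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[11] D. Lee, S. Nadimpalli, M. Qiao, and R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.

[12] R. McEliece, E. Rodemich, H. Rumsey, and L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inform. Theory*, 23, 1977.

[13] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54, 2008.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39, 2009.

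[15] R. Rubinfeld and R. Servedio. Testing monotone high-dimensional distributions. In *STOC*, 2005. Journal version in *Random Structures & Algorithms*, 34, 2009.

[16] R. Rubinfeld and A. Vasilyan. Monotone probability distributions over the Boolean cube can be learned with sublinear samples. In *ITCS*, 2020. arXiv:2002.03415.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.
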